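# Beyond One Half: Chebyshev Thresholds for Distributed Bayesian Detection with a Fixed Number of Independent Byzantines

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Bayesian detection from $N$ identical one-bit sensors, exactly $\lfloor\alpha N\rfloor$ of which are Byzantine. Each Byzantine falsifies its own local decision independently, with its own flipping probabilities. The fusion center (FC) knows the attack but not which node plays which role. When nodes are instead compromised independently with probability $\alpha$, the FC is known to be blinded at $\alpha=1/2$. We show that, with a fixed number of Byzantines, $1/2$ is only the first of an infinite sequence of critical fractions,
$$\bar\alpha_1=\tfrac12,\qquad \bar\alpha_2=\tfrac89,\qquad \bar\alpha_3=\tfrac{6+\sqrt2}{8},\qquad \bar\alpha_4=\tfrac{24}{25},\qquad\dots$$
For $\bar\alpha_{k-1}\le\alpha<\bar\alpha_k$, the optimal attack holds the FC's advantage over guessing to $O(N^{-(k-2)/2})$ at every fixed nondegenerate sensor operating point. This order is attained whenever the local detection probability is small enough. We give the critical fractions in closed form and characterize the leading constant of the advantage.

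## I. Introduction

In a parallel detection network, sensors reduce their observations to one-bit decisions, which a fusion center (FC) combines [1]. Compromised sensors, called Byzantines, may falsify these bits. A standard measure of resilience is the fraction of Byzantines that makes the received data independent of the hypothesis, and so blinds the FC.

Marano, Matta and Tong [2] and Rawat et al. [3] studied this fraction through the Kullback–Leibler divergence. Kailkhura, Han, Brahma and Varshney [4], [5] treated the Bayesian problem and found the blinding fraction to be $1/2$ for every sensor. Their analysis takes each node to be Byzantine independently with probability $\alpha$, and in that model the result cannot be improved.

Abrardo et al. [6], [7] fixed the number of Byzantines instead. They derived the optimal fusion rule and showed by simulation, for symmetric sensors, that the FC gains from this knowledge. Chen and Wang [8] found the error exponents for anonymous groups of fixed sizes and showed that they can exceed those of the i.i.d. model. At $\alpha\ge1/2$, however, the attacker can make the exponent zero, so exponents do not tell us how much information remains.

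This letter answers three questions about that range.

- How many Byzantines are needed to hide the hypothesis from the first $k$ moments of the vote count?
- How fast does the FC's advantage decay under the optimal attack?
- What is the best order of advantage that any choice of local threshold can secure?

Our setting is closest to those of [4] and [8]. Several of our tools are borrowed. The closeness of Bernoulli sums with equal low-order moments is due to Roos [9] and to Daskalakis and Papadimitriou [10]. Lemma 1 is a two-distribution form of the Edgeworth expansion [11]. Duality between moment matching and polynomials is standard in statistical lower bounds [12], and Lemma 3 is a variant of A. A. Markov's inequality, proved by the classical alternation argument [13]. To our knowledge, the sequence of critical fractions, its sharp bound over all sensors, and the resulting asymptotics (Theorems 1–3) are new.

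## II. Distributed Detection with a Fixed Number of Byzantines

A network of $N$ nodes tests $H_0$ against $H_1$. Exactly $B=\lfloor\alpha N\rfloor$ nodes are Byzantine and $n=N-B$ are honest, where $0<\alpha<1$. We put $\beta=\alpha/(1-\alpha)$, so that $B/n\le\beta$ and $B/n\to\beta$. The channels are error-free.

### A. Modus Operandi of the Nodes

All nodes use the same local test, and their decisions are conditionally i.i.d. We write $p_0=P_f$ and $p_1=P_d$ for the local false alarm and detection probabilities. Throughout, $0<p_0<p_1<1$ and $\alpha$ are fixed as $N\to\infty$, and implied constants may depend on them. Let $\Delta=p_1-p_0$.

An honest node reports its decision. A Byzantine sees only its own decision. Using private randomness, it reports 1 with probability $x$ if that decision is 0, and with probability $y$ if it is 1. In the notation of [4], $x=P_{1,0}$ and $y=1-P_{0,1}$. Under $H_h$ it therefore reports 1 with probability
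$$q_h=x+(y-x)p_h,\qquad h=0,1. \tag{1}$$
As $(x,y)$ ranges over $[0,1]^2$, the pair $q=(q_0,q_1)$ fills the parallelogram $R$ with vertices $(0,0)$, $(p_0,p_1)$, $(1,1)$ and $(1-p_0,1-p_1)$. Every point $(c,c)$ with $0<c<1$ is interior to $R$.

An *attack* is a list $q^{(1)},\dots,q^{(B)}$ of points of $R$, which need not be equal. The FC knows the list. The $N$ roles are placed on the nodes in a uniformly random order that the FC does not see. The reports are then exchangeable, so the number of ones is a sufficient statistic. We denote this count by $S_h$ under $H_h$. It is a sum of $N$ independent Bernoulli variables. Because of the honest nodes, its variance is of order $N$ uniformly over attacks, so the central limit theorem (CLT) applies.

### B. Performance Criterion

With equal priors, the optimal detector has error probability $\frac12(1-\mathrm{TV}(S_0,S_1))$, where TV is the total variation distance between the two laws. The *advantage* of the FC under the optimal attack is
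$$D_N=\min_{\text{attacks}}\mathrm{TV}(S_0,S_1).$$
The FC can be blinded in the sense of [4] exactly when $D_N=0$.

For a finite nonnegative measure $\mu$ on $R$, define
$$e_j(\mu)=p_1^j-p_0^j+\int(q_1^j-q_0^j)\,d\mu,\qquad v_h(\mu)=p_h(1-p_h)+\int q_h(1-q_h)\,d\mu .$$
An attack corresponds to the measure $\mu_N$ that puts mass $1/n$ on each $q^{(i)}$, and $\operatorname{Var}S_h=n\,v_h(\mu_N)$.

Let $\delta_j$ be the $j$th cumulant of $S_1$ minus that of $S_0$. Expanding $\ln(1+c(e^w-1))$ shows that the $j$th cumulant of a Bernoulli$(c)$ variable is a polynomial in $c$ of degree $j$. It has no constant term, and its leading coefficient is $(-1)^{j-1}(j-1)!$. Hence, for universal constants $a_{ji}$,
$$\frac{\delta_j}{n}=(-1)^{j-1}(j-1)!\,e_j(\mu_N)+\sum_{1\le i<j}a_{ji}\,e_i(\mu_N). \tag{2}$$

## III. Asymptotic Expression for the Total Variation Distance

In this section, we express the distance between the counts through their cumulants. Put $\sigma^2=\operatorname{Var}S_0$ and $\varepsilon_j=\delta_j/(j!\,\sigma^j)$. Let $\varphi$ be the standard normal density and $\mathrm{He}_j=(-1)^j\varphi^{(j)}/\varphi$ the Hermite polynomials. Let $\tau(v_0,v_1)$ be the total variation distance between centered normal laws with variances $v_0$ and $v_1$.

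**Lemma 1.** *Consider any sequence of attacks with $N\to\infty$ and $\varepsilon_1\to0$.*

*(a) If $\operatorname{Var}S_1/\sigma^2\to r$, then $\mathrm{TV}(S_0,S_1)\to\tau(1,r)$.*

*(b) If $\varepsilon_2\to0$, then for each fixed $k\ge3$,*
$$\mathrm{TV}(S_0,S_1)=\frac12\int\Big|\sum_{j=1}^k\varepsilon_j\mathrm{He}_j(z)\Big|\varphi(z)\,dz+o\Big(\max_{j\le k}|\varepsilon_j|+N^{-(k-2)/2}\Big). \tag{3}$$

*Proof.* See Appendix A. ∎

## IV. Asymptotic Analysis of the Optimal Attack

### A. Critical Powers to Hide the First $k$ Cumulants

In view of (2), define
$$\mathcal M_k(b)=\{\mu:\ \mu(R)\le b,\ e_1(\mu)=\dots=e_k(\mu)=0\}.$$
This set is convex and weakly compact. The $k$th critical ratio and critical fraction of the sensor $(p_0,p_1)$ are
$$\beta_k=\inf\{b:\mathcal M_k(b)\ne\emptyset\},\qquad \alpha_k=\frac{\beta_k}{1+\beta_k}.$$
Both are nondecreasing in $k$.

**Lemma 2.** *The infimum $\beta_k$ is finite and attained. Moreover,*
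$$\beta_k=\max\{f(p_1)-f(p_0):\ \deg f\le k,\ \ f(q_0)-f(q_1)\le1\ \text{ for all }q\in R\}, \tag{4}$$
*where $f$ ranges over real polynomials. In particular, $\alpha_1=1/2$.*

*Proof.* Let $K\subset\mathbb R^k$ be the convex hull of the vectors $(q_0^j-q_1^j)_{j\le k}$, $q\in R$, and let $w=(p_1^j-p_0^j)_{j\le k}$. The set $K$ is compact and contains 0. Also, $\mathcal M_k(b)\neq\emptyset$ if and only if $w\in bK$.

If 0 were not interior to $K$, a supporting hyperplane would give a nonconstant polynomial $f$ with $f(q_0)\le f(q_1)$ on $R$. This is impossible, since $R$ contains a neighborhood of $(\frac12,\frac12)$. Hence $\beta_k$ is finite and $w/\beta_k$ lies on the boundary of $K$.

A supporting hyperplane at $w/\beta_k$ gives a polynomial that is feasible in (4) and has value $\beta_k$. Integrating the constraint against any $\mu\in\mathcal M_k(\beta_k)$ shows that no feasible polynomial has a larger value. Finally, $\max_R(q_0-q_1)=\Delta$ gives $\beta_1=1$. ∎

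Thus the blinding fraction of [4] is the fraction needed to hide the mean. We next find how large the other critical fractions can be. Set
$$\rho_k=\begin{cases}1,&k\text{ even},\\ \cos^2\dfrac{\pi}{2k+2},&k\text{ odd},\end{cases}\qquad M_k=\rho_k(k+1)^2,\qquad \bar\alpha_k=1-\frac1{M_k}. \tag{5}$$
Since $(k+1)^2-\pi^2/4\le M_k\le(k+1)^2$, the numbers $\bar\alpha_k$ increase strictly from $\bar\alpha_1=1/2$ to 1.

**Lemma 3.** *Among real polynomials $g$ of degree at most $k-1$ satisfying*
$$c\,g(c)\le1\quad\text{and}\quad-(1-c)\,g(c)\le1\qquad\text{for all }c\in[0,1], \tag{6}$$
*the maximum of $g(0)$ is $M_k-1$. The maximizer $g_k$ is unique and has degree $k-1$. If $k\ge2$, then $c\,g_k(c)=1$ for some $c\in(0,1)$.*

*Proof.* See Appendix B. ∎

**Theorem 1.** *For every $k\ge2$ and all $0<p_0<p_1<1$, we have $\alpha_k<\bar\alpha_k$. For fixed $k$, $\alpha_k\to\bar\alpha_k$ as $p_1\to0$, uniformly in $p_0\in(0,p_1)$.*

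*Proof.* Let $f$ attain (4). Let $\theta,\theta'$ be independent and uniform on $[p_0,p_1]$, and define
$$g(c)=\Delta\;\mathbb E\,f'\big((1-c)\theta+c(1-\theta')\big).$$
This is a polynomial of degree at most $k-1$, and $g(0)=f(p_1)-f(p_0)=\beta_k$. We verify (6) by taking the two expectations in the two possible orders.

First integrate over $\theta'$. With $a=(1-c)\theta\in[0,1-c]$,
$$c\,g(c)=\mathbb E\big[f(a+c(1-p_0))-f(a+c(1-p_1))\big]. \tag{7}$$
By (1), the bracket equals $f(q_0)-f(q_1)$ for $(x,y)=(a+c,\,a)\in[0,1]^2$. It is therefore at most 1.

Now integrate over $\theta$ instead. With $a'=c(1-\theta')\in[0,c]$,
$$-(1-c)\,g(c)=\mathbb E\big[f(a'+(1-c)p_0)-f(a'+(1-c)p_1)\big].$$
This bracket corresponds to $(x,y)=(a',\,a'+1-c)\in[0,1]^2$, so it is also at most 1. Lemma 3 gives $\beta_k\le M_k-1$, which is $\alpha_k\le\bar\alpha_k$.

Suppose that equality holds. Then $g=g_k$, and (7) equals 1 for some $c\in(0,1)$. Its bracket must then equal 1 on a whole interval of values of $a$. A polynomial with a constant finite difference has degree at most 1, so $g$ is constant. This contradicts $\deg g_k=k-1\ge1$.

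For the limit, choose $f$ with $f'=g_k/\Delta$, and let $\Lambda=\max_{[0,1]}|g_k'|$. For every $(x,y)\in[0,1]^2$,
$$f(q_0)-f(q_1)=(x-y)\,\mathbb E\,g_k(x+(y-x)\theta)\le(x-y)g_k(x)+\Lambda p_1\le1+\Lambda p_1 .$$
The last step uses (6) and $-(1-x)\le x-y\le x$. Also, $f(p_1)-f(p_0)=\mathbb E\,g_k(\theta)\ge M_k-1-\Lambda p_1$. Rescaling $f$ and applying (4) gives
$$\beta_k\ge\frac{M_k-1-\Lambda p_1}{1+\Lambda p_1},$$
and the right side tends to $M_k-1$ as $p_1\to0$. ∎

### B. Minimization of the Advantage

Rounding a measure to whole nodes can leave an error of order 1 in the mean, which alone would give the FC an advantage of order $N^{-1/2}$. The next lemma shows that the attacker can set the low cumulant differences exactly.

**Lemma 4.** *Let $m\ge1$, $b<\beta$ and $\mu\in\mathcal M_m(b)$. Let $\xi_N\in\mathbb R^m$ satisfy $|\xi_N|=o(N)$. For all large $N$ there are attacks with $(\delta_1,\dots,\delta_m)=\xi_N$ such that $e_{m+1}(\mu_N)\to e_{m+1}(\mu)$ and $v_h(\mu_N)\to v_h(\mu)$ for $h=0,1$.*

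*Proof.* The system (2) is triangular and invertible. The task is therefore to make $(n\,e_j(\mu_N))_{j\le m}$ equal to a given vector $\xi_N'=o(N)$.

By Carathéodory's theorem, we may assume that $\mu$ has finite support, without changing its mass or $e_1,\dots,e_{m+1},v_0,v_1$. Assign $\lfloor n\mu(\{q\})\rfloor$ Byzantines to each atom $q$. This leaves a correction $\xi_N'+O(1)$ to be made.

Fix distinct $c_1,\dots,c_m\in(0,1)$, and put $\Psi(u)=\big(\sum_i(u_i^j-c_i^j)\big)_{j\le m}$. The Jacobian of $\Psi$ at $u=(c_1,\dots,c_m)$ is a Vandermonde matrix with rescaled rows, so it is nonsingular. Hence every sufficiently small vector equals $\Psi(u)$ for some $u$ with all $(c_i,u_i)\in R$.

Let $J=\lceil\sqrt{N(1+|\xi_N'|)}\,\rceil$. Then $J=o(N)$, and the correction divided by $J$ tends to 0. Choose $u$ so that $J\Psi(u)$ equals the correction, and assign $J$ Byzantines to each pair $(c_i,u_i)$.

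We have used at most $nb+mJ\le B$ Byzantines. The rest use $q=(0,0)$, which contributes to no $e_j$ or $v_h$. The stated limits hold because $mJ=o(N)$. ∎

For $k\ge3$, let
$$\gamma_k=\min_{\lambda\in\mathbb R^{k-1}}\ \frac12\int\Big|\mathrm{He}_k(z)+\sum_{j=1}^{k-1}\lambda_j\mathrm{He}_j(z)\Big|\varphi(z)\,dz. \tag{8}$$
The minimum is attained and positive, since the Hermite polynomials are linearly independent.

**Theorem 2.** *Fix $0<p_0<p_1<1$ in the model of Section II.*

*(a) If $1/2\le\alpha<1$, then*
$$\lim_{N\to\infty}D_N=\min_{\mu\in\mathcal M_1(\beta)}\tau\big(v_0(\mu),v_1(\mu)\big).$$
*This limit is less than 1. It is positive if and only if $\alpha<\alpha_2$.*

*(b) If $k\ge3$ and $\alpha_{k-1}<\alpha<1$, then*
$$\lim_{N\to\infty}n^{(k-2)/2}D_N=\frac{\gamma_k}{k}\ \min_{\mu\in\mathcal M_{k-1}(\beta)}\frac{|e_k(\mu)|}{v_0(\mu)^{k/2}}.$$
*This limit is finite. It is positive if and only if $\alpha<\alpha_k$.*

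*Proof.* Treat (a) as the case $k=2$. Both minima are attained, by compactness and because $v_h\ge p_h(1-p_h)$. On $\mathcal M_1(\beta)$ we have $v_1-v_0=-e_2$. So in both cases the minimum vanishes exactly when $\mathcal M_k(\beta)\ne\emptyset$, that is, when $\alpha\ge\alpha_k$.

*Upper bounds.* Suppose that $\alpha>\alpha_{k-1}$. Let $\mu^*$ be a minimizer, take $\mu^\circ\in\mathcal M_{k-1}(\beta_{k-1})$, and put $\mu=(1-s)\mu^*+s\mu^\circ$ with $0<s<1$. The mass of $\mu$ is less than $\beta$, so Lemma 4 applies with $m=k-1$.

For (a), prescribe $\delta_1=0$. Lemma 1(a) gives $\mathrm{TV}\to\tau(v_0(\mu),v_1(\mu))$.

For (b), let $\lambda$ attain (8) and put $A=(-1)^{k-1}e_k(\mu)/(k\,v_0(\mu)^{k/2})$. Prescribe
$$\delta_j=j!\,(n v_0(\mu))^{j/2}\,\lambda_jA\,n^{-(k-2)/2}=O(N^{1/2}),\qquad 1\le j<k.$$
Then $n^{(k-2)/2}\varepsilon_j\to\lambda_jA$ for $j<k$. By (2), $n^{(k-2)/2}\varepsilon_k\to A$. Lemma 1(b) gives $n^{(k-2)/2}\,\mathrm{TV}\to\gamma_k|A|$.

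Letting $s\to0$ proves both upper bounds, except at $\alpha=1/2$ in (a). There, $\mathcal M_1(1)$ consists of the unit mass at $(1-p_0,1-p_1)$, since this is the only point of $R$ with $q_0-q_1=\Delta$. If every Byzantine uses this point, then $\delta_1=O(1)$ and Lemma 1(a) applies.

*Lower bounds.* Take optimal attacks along a subsequence that realizes the relevant lower limit. Passing to a further subsequence, assume that $\mu_N\to\mu$ weakly. Then $\mu(R)\le\beta$.

For (a), if $e_1(\mu)\ne0$, the means differ by order $N$ and $D_N\to1$. Otherwise $\mu\in\mathcal M_1(\beta)$. Suppose that $v_0(\mu)\le v_1(\mu)$, the other case being symmetric. Let $Z_h$ be centered normal with variance $v_h(\mu)$. For some $w\ge0$,
$$\tau(v_0(\mu),v_1(\mu))=P(|Z_0|\le w)-P(|Z_1|\le w).$$
Let $I$ be the interval with center $\mathbb ES_0$ and radius $w\sqrt n$. The CLT gives $P(S_0\in I)\to P(|Z_0|\le w)$. The CLT holds uniformly over intervals, and the centered interval has the largest normal mass among intervals of a given length. Hence $\limsup P(S_1\in I)\le P(|Z_1|\le w)$, which proves (a).

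For (b), the upper bound gives $D_N=O(N^{-(k-2)/2})\to0$. Thus $(S_1-\mathbb ES_0)/\sigma$ is asymptotically standard normal. Comparison with the CLT for $S_1$ forces $\varepsilon_1,\varepsilon_2\to0$, so (3) applies.

The integral in (3) is a norm of $(\varepsilon_1,\dots,\varepsilon_k)$. It follows that $\max_{j\le k}|\varepsilon_j|=O(N^{-(k-2)/2})$, and so $\delta_j=O(N^{1/2})$ for $j<k$. By (2), $\mu\in\mathcal M_{k-1}(\beta)$ and
$$n^{(k-2)/2}|\varepsilon_k|\to\frac{|e_k(\mu)|}{k\,v_0(\mu)^{k/2}}.$$
Finally, (3) and (8) give $D_N\ge\gamma_k|\varepsilon_k|-o(N^{-(k-2)/2})$. ∎

Combining the two theorems gives our main result, which covers every $\alpha\in[1/2,1)$.

**Theorem 3.** *In the model of Section II, let $k\ge2$ and $\bar\alpha_{k-1}\le\alpha<\bar\alpha_k$, with $\bar\alpha_k$ as in (5).*

*(i) For all fixed $0<p_0<p_1<1$, we have $D_N=O(N^{-(k-2)/2})$.*

*(ii) There is $p^*=p^*(\alpha)>0$ such that, for all fixed $0<p_0<p_1<p^*$, the sequence $N^{(k-2)/2}D_N$ converges to a positive limit.*

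*Proof.* Part (i) is trivial for $k=2$. For $k\ge3$, Theorem 1 gives $\alpha_{k-1}<\bar\alpha_{k-1}\le\alpha$, so Theorem 2(b) applies. For (ii), Theorem 1 gives $\alpha_k>\alpha$ once $p_1$ is small enough. The limit in Theorem 2 is then positive, and $n/N\to1-\alpha$. ∎

Since $M_{k-1}\le1/(1-\alpha)<M_k$, the optimal power of decay satisfies
$$\frac{k-2}{2}=\frac1{2\sqrt{1-\alpha}}+O(1).$$

### C. Illustrative Examples

The first ranges of Theorem 3 are as follows.

| Byzantine fraction | Best order of $D_N$ | First cumulant that cannot be hidden at the best sensors |
|---|---|---|
| $1/2\le\alpha<8/9$ | $1$ | second |
| $8/9\le\alpha<(6+\sqrt2)/8\approx0.927$ | $N^{-1/2}$ | third |
| $(6+\sqrt2)/8\le\alpha<24/25$ | $N^{-1}$ | fourth |
| $24/25\le\alpha<\bar\alpha_5\approx0.970$ | $N^{-3/2}$ | fifth |
| $\bar\alpha_5\le\alpha<48/49$ | $N^{-2}$ | sixth |

For a shift in Gaussian noise, raising the local threshold drives $p_1$ to 0. Every row is therefore attained by a suitable fixed threshold, at any positive signal-to-noise ratio.

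For a given sensor, the second critical fraction and the limit of the sequence have closed forms. Exchanging both the hypotheses and the bit labels replaces $(p_0,p_1)$ by $(1-p_1,1-p_0)$, so we may assume that $p_0+p_1\le1$.

**Lemma 5.** *Let $\bar p=(p_0+p_1)/2\le1/2$ and $G=\dfrac{\ln(p_1/p_0)}{\ln((1-p_0)/(1-p_1))}$.*

*(a) If $\bar p\ge1/4$, then $\beta_2=(1-\bar p)/\bar p$. If $\bar p\le1/4$, then $\beta_2=8(1-\bar p)(1-2\bar p)$.*

*(b) As $k\to\infty$, $\beta_k\to\lceil G\rceil$. Also, $D_N=0$ if and only if $B\ge\lceil G\rceil n$. If $G$ is not an integer, then $\beta_k$ takes infinitely many values.*

*Proof.* See Appendix C. ∎

The example in [4] has $(P_f,P_d)=(0.4,0.6)$. There $G=1$, and all the critical fractions collapse to $1/2$. By Lemma 5, this collapse occurs exactly when $P_f+P_d=1$.

Now take $(P_f,P_d)=(0.01,0.5)$. At $\alpha=1/2$, Theorem 2(a) gives $D_N\to\tau(0.0099,0.25)\approx0.65$. Under the optimal attack, the error probability tends to about $0.18$, compared with $0.5$ in the i.i.d. model. A constant advantage survives for all $\alpha<\alpha_2=0.745$. Since $G\approx5.73$, infinitely many further transitions follow, and they accumulate at $6/7$.

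## V. Discussion and Future Work

For a fixed number of independent Byzantines, we determined the best order of the FC's advantage at every fraction $\alpha\in[1/2,1)$. The value $1/2$ found in [4] still marks a barrier, since by Theorem 2(a) the error probability cannot tend to zero at or above it. A constant advantage is nevertheless possible at every fraction below $8/9$, and at no other. An inverse-polynomial advantage is possible at every fraction below 1.

The results rely on the FC knowing $B$ and the attack, and on each Byzantine using only its own bit and private randomness. They do not cover Byzantines that share random coins or use raw observations. Two questions remain open within our model: the exact order of $D_N$ for a fixed sensor at $\alpha=\alpha_k$ with $k\ge2$, and the local threshold that maximizes the constant in Theorem 2.

## Appendix A: Proof of Lemma 1

Below, $C$ and $c$ denote positive constants that do not depend on $N$. Define $W_h(\zeta)=\mathbb E\exp(\zeta(S_h-\mathbb ES_0)/\sigma)$. We consider $\zeta=a+it$ with $a\in\{-1,0,1\}$ and $|t|\le\pi\sigma$.

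*Step 1: a Gaussian bound.* For $u\in[0,1]$, let $\tilde u=ue^{a/\sigma}/(1-u+ue^{a/\sigma})$. Then $\tilde u(1-\tilde u)\ge e^{-1/\sigma}u(1-u)$, and
$$\frac{|1-u+ue^{\zeta/\sigma}|^2}{(1-u+ue^{a/\sigma})^2}=1-4\tilde u(1-\tilde u)\sin^2\frac t{2\sigma}\le\exp\Big(-\frac{4\tilde u(1-\tilde u)t^2}{\pi^2\sigma^2}\Big).$$
Hoeffding's lemma gives $W_h(a)\le\exp(|\varepsilon_1|+N/(8\sigma^2))\le C$. Multiplying over the nodes, we obtain
$$|W_h(a+it)|\le Ce^{-ct^2}. \tag{9}$$

*Step 2: inversion.* Let $\eta=\eta_N>0$ and $V_N=(W_1-W_0)/\eta$. Suppose that, for some Schwartz function $\psi$,
$$|V_N(a+it)|\le C(1+|t|)^{C}e^{-ct^2},\qquad V_N(it)\to\int e^{itz}\psi(z)\,dz\ \text{ for each }t. \tag{10}$$
We claim that $\mathrm{TV}(S_0,S_1)/\eta\to\frac12\int|\psi|$.

At each grid point $z=(s-\mathbb ES_0)/\sigma$, $s\in\mathbb Z$, put $\psi_N(z)=\sigma[P(S_1=s)-P(S_0=s)]/\eta$. Fourier inversion gives
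$$e^{az}\psi_N(z)=\frac1{2\pi}\int_{-\pi\sigma}^{\pi\sigma}e^{-itz}V_N(a+it)\,dt .$$
With $a=0$, dominated convergence shows that $\psi_N-\psi\to0$ uniformly on the grid. With $a=\pm1$, we get $|\psi_N(z)|\le Ce^{-|z|}$. Hence the Riemann sums $\sigma^{-1}\sum_z|\psi_N(z)|=2\,\mathrm{TV}/\eta$ converge to $\int|\psi|$, as claimed.

For part (a), take $\eta=1$ and let $\psi$ be the difference of the two normal densities. Then (10) follows from (9) and the CLT.

*Step 3: part (b).* On $|w|\le1/4$, the function $\ln(1+u(e^w-1))$ is analytic and bounded by 1, for every $u\in[0,1]$. Cauchy's estimate gives $|\varepsilon_j|\le2N(4/\sigma)^j$. In particular,
$$\eta:=\max_{j\le k}|\varepsilon_j|+N^{-(k-2)/2}\to0 .$$
It suffices to prove (3) along subsequences on which $\varepsilon_j/\eta$ converges, say to $l_j$, for each $j\le k$.

For $|\zeta|\le\sigma/8$ we have $W_1=W_0e^{U}$, where
$$U(\zeta)=\sum_{j\ge1}\varepsilon_j\zeta^j=\sum_{j\le k}\varepsilon_j\zeta^j+O\big(N^{-(k-1)/2}|\zeta|^{k+1}\big).$$
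On this range, $|U|\le C\eta(1+|t|)^{k+1}$ and $|W_1-W_0|\le|U|\max(|W_0|,|W_1|)$. So (9) gives the bound in (10). For $|\zeta|>\sigma/8$, the same bound follows from (9) and $1/\eta\le N^{(k-2)/2}\le C|\zeta|^{k-2}$.

For fixed $t$, we have $W_0(it)\to e^{-t^2/2}$, $U(it)\to0$ and $U(it)/\eta\to\sum_jl_j(it)^j$. Thus $V_N(it)\to e^{-t^2/2}\sum_jl_j(it)^j$, which is the Fourier transform of $\psi=\varphi\sum_jl_j\mathrm{He}_j$. Step 2 now gives (3). ∎

## Appendix B: Proof of Lemma 3

Let $T_{k+1}$ be the Chebyshev polynomial, so that $T_{k+1}(\cos u)=\cos((k+1)u)$. Define
$$F(c)=\frac{1-T_{k+1}(1-2\rho_kc)}2,\qquad t_j=\frac1{\rho_k}\sin^2\frac{j\pi}{2k+2},\quad 0\le j\le k .$$
Then $0=t_0<\dots<t_k\le1$, and $0\le F\le1$ on $[0,1]$. We have $F(t_j)=0$ for even $j$, $F(t_j)=1$ for odd $j$, and $F'(0)=M_k$. If $k$ is even, then $t_k<1$ and $F(1)=1$. If $k$ is odd, then $t_k=1$, $F(1)=1$ and $F'(1)=0$.

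It follows that $g_k(c)=(F(c)-c)/(c(1-c))$ is a polynomial of degree $k-1$ with $g_k(0)=M_k-1$. The identities
$$1-F(c)=(1-c)\big(1-c\,g_k(c)\big),\qquad F(c)=c\big(1+(1-c)g_k(c)\big)$$
show that $g_k$ satisfies (6). They also give $t_jg_k(t_j)=1$ for odd $j$, using $F'(1)=0$ when $t_j=1$. Likewise, $(1-t_j)g_k(t_j)=-1$ for even $j\ge2$. For $k\ge2$, the point $t_1$ lies in $(0,1)$, which proves the last assertion of the lemma.

Now let $g$ have degree at most $k-1$, satisfy (6), and have $g(0)\ge g_k(0)$. Then $(-1)^j(g-g_k)(t_j)\ge0$ for $0\le j\le k$. The $k$th divided difference of $g-g_k$ vanishes:
$$\sum_{j=0}^k\frac{(g-g_k)(t_j)}{\prod_{i\ne j}(t_j-t_i)}=0 .$$
The $j$th denominator has sign $(-1)^{k-j}$, so no two terms have opposite signs. Every term is therefore zero, and $g=g_k$. ∎

## Appendix C: Proof of Lemma 5

*(a)* Put $\ell=x-y=(q_0-q_1)/\Delta$ and $c=(q_0+q_1)/2=y+\ell(1-\bar p)$. The conditions $e_1=e_2=0$ read
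$$\int\ell\,d\mu=1,\qquad\int\ell\,(\tfrac12-c)\,d\mu=\tfrac12-\bar p .$$
Since $0\le y\le1$, we have $\ell(\frac12-c)\le\frac12|\ell|-(1-\bar p)\ell^2$. Let $b=\mu(R)$ and $A=\int|\ell|\,d\mu\ge1$. The Cauchy–Schwarz inequality gives $\frac12-\bar p\le\frac A2-(1-\bar p)A^2/b$, that is,
$$b\ge\frac{2(1-\bar p)A^2}{A-1+2\bar p}.$$
Over $A\ge1$, the right side is smallest at $A=\max(1,\,2-4\bar p)$, where it takes the stated values.

For this $A$ and the corresponding $b$, put $\ell_0=A/b\le1$. Place mass $\frac b2(1+1/A)$ on $(x,y)=(\ell_0,0)$ and mass $\frac b2(1-1/A)$ on $(1-\ell_0,1)$. This measure satisfies both conditions.

*(b)* Let $r=(1-p_1)/(1-p_0)$ and $L=\lceil G\rceil$. Note that $G\ge1$, because $p_1(1-p_1)\ge p_0(1-p_0)$.

By convexity, $R$ contains every pair with $0\le q_0\le1-p_0$ and $rq_0\le q_1\le q_0$. Put $c_i=p_1(p_0/p_1)^{i/L}$ for $0\le i\le L$. Since $p_1\le1-p_0$ and $(p_0/p_1)^{1/L}\ge r$, each pair $(c_{i-1},c_i)$ lies in $R$. One honest node and $L$ Byzantines using these pairs have the same multiset of parameters, $\{c_0,\dots,c_L\}$, under both hypotheses. Hence $\beta_k\le L$ for all $k$. Also $D_N=0$ if $B\ge Ln$, with any spare Byzantines sending 0.

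For the converse, let $\omega$ be continuous and nondecreasing, with $\omega(0)=0$, $\omega(G-L+1)=1$ and $\omega(s+1)=\omega(s)+1$. Such a function exists because $0<G-L+1\le1$. Define
$$f(c)=\omega\Big(\frac{\ln(\max(c,p_0)/p_0)}{\ln(1/r)}\Big).$$
Every point of $R$ satisfies $q_1\ge rq_0$, so $f(q_0)-f(q_1)\le1$ on $R$. Moreover, $f(p_1)-f(p_0)=\omega(G)=L$.

Approximate $f$ uniformly on $[0,1]$ within $\epsilon$ by a polynomial. Then (4) gives $\beta_k\ge(L-2\epsilon)/(1+2\epsilon)$ for large $k$, so $\beta_k\to L$. If $D_N=0$, all cumulants agree under an optimal attack. By (2), $B/n\ge\beta_k$ for every $k$, and so $B\ge Ln$.

Finally, suppose that $G$ is not an integer and that $\beta_k=L$ for some $k$. Then $L\ge2$, and every ratio $c_i/c_{i-1}$ lies strictly between $r$ and 1. So $c_1$ can vary over an interval while all $L$ pairs stay in $R$. A polynomial $f$ attaining (4) must drop by exactly 1 across each pair. Thus $f(c_1)=f(p_1)-1$ on an interval, which is impossible for a polynomial. Hence $\beta_k<L$ for all $k$, and $\beta_k$ takes infinitely many values. ∎
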